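\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\SG}{\mathcal{SG}}
\newcommand{\SE}{\mathcal{SE}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Mart}{\mathsf{Mart}}
\newcommand{\Short}{\mathsf{Short}}
\newcommand{\Conf}{\mathrm{Conf}}
\newcommand{\eps}{\varepsilon}

\title{Bandits without independence:\\ The exact price of statistical robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With i.i.d.\ rewards, a bandit algorithm can be consistent over all subGaussian, subexponential or finite-moment distributions at a regret arbitrarily close to $\log n$. This was shown by Ashutosh, Nair, Kagrecha and Jagannathan, who asked what barriers arise in Markovian and structured bandits. We determine these barriers for stationary restless rewards whose noise is a martingale difference sequence. The three classes now separate. The barrier is $\log^{3/2}n$ for subGaussian rewards and $\log^2 n$ for subexponential rewards. Under a finite $p$-th moment, consistency is impossible and the best regret exponent is $1/p$.

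When the tail scale is known, we find the exact optimal regret on every instance. For Gaussian tails of scale $\sigma$, each suboptimal arm costs $(2/3)^{3/2}\sigma\log^{3/2}n$, whatever its gap. Allowing all noise with summable autocovariances multiplies this by exactly $\sqrt3$. For linear, combinatorial and other polyhedral structures, the optimal constant is a Graves--Lai program with relative entropy replaced by the absolute difference of means.
\end{abstract}

\section{Introduction}

In the stochastic multi-armed bandit problem, a learner repeatedly pulls one of $k$ arms and tries to avoid those with a low mean reward. The classical theory assumes i.i.d.\ rewards from a known family. The optimal regret after $n$ rounds is then a constant times $\log n$, and the constant is given by relative entropies \cite{LR,GL}.

Ashutosh, Nair, Kagrecha and Jagannathan \cite{ANKJ} examined what happens when the parameters of the family are unknown. They call an algorithm \emph{statistically robust} if it is consistent, meaning that its regret is subpolynomial, over a whole class such as all subGaussian distributions. They proved that robustness rules out logarithmic regret, but costs only an arbitrarily slowly growing factor. Their answer is the same for bounded, subGaussian, subexponential and heavy-tailed rewards. They ended by asking about linear and combinatorial bandits, and about new barriers in Markovian settings.

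Independence is itself an assumption that a robust algorithm should not need. It is usually relaxed by letting the noise be a martingale difference sequence that is \emph{conditionally} subGaussian \cite{APS}, and the usual guarantees then carry over. But this requires one tail bound to hold after every possible history. It excludes noise whose scale occasionally becomes very large and stays so for a long time. Financial returns, for example, are nearly uncorrelated while their magnitudes are strongly persistent \cite{Cont}. In this paper the tail assumption is placed only on the marginal distribution of each arm. We show that this changes the order of the optimal regret, and also the quantity that determines its constant.

\textbf{Our contributions:} There are two main results.

The first identifies the barriers for robust learning. In the table, $\omega(\cdot)$ means that the stated order is impossible, while the same order times any function tending to infinity is achievable.
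\begin{center}
\begin{tabular}{lll}
\toprule
Marginal distributions & i.i.d.\ rewards \cite{ANKJ} & Martingale noise (this paper)\\
\midrule
subGaussian & $\omega(\log n)$ & $\omega(\log^{3/2}n)$\\
subexponential & $\omega(\log n)$ & $\omega(\log^{2}n)$\\
some finite moment of order $>1$ & $\omega(\log n)$ & no common exponent below $1$\\
\bottomrule
\end{tabular}
\end{center}
The lower bounds already hold for restless hidden Markov bandits with countably many states. The first two rows are unchanged if the noise is only assumed to have summable autocovariances. For the third row, we determine the optimal trade-off between exploration and regret for all moment orders at once.

The second result is an exact counterpart of the Lai--Robbins and Graves--Lai theorems. Suppose the marginal tails decay like $\exp(-(x/\sigma)^\theta)$. Under martingale noise, the optimal regret on every instance with mean vector $\mu$ is
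\[
\bigl(C(\mu)+o(1)\bigr)\,\frac{\sigma\theta}{(\theta+1)^{1+1/\theta}}\,(\log n)^{1+1/\theta}.
\]
Without structure, $C(\mu)$ is the number of suboptimal arms. In general it is the value of a linear program. For linear bandits it is the $1$-summing constant of a normed space built from the arms. Under summable autocovariances, the optimal regret is larger by the factor $(\theta+1)^{1/\theta}$. One anytime algorithm, run with two different exploration budgets, attains both bounds.

\textbf{Related literature:} Heavy-tailed bandits with known moment bounds were studied in \cite{BCL}. Work on unknown ranges and moments after \cite{ANKJ} includes the trade-offs between worst-case and instance-dependent regret of Hadiji and Stoltz \cite{HS} and of Genalti and Metelli \cite{GM}, and Do and Nguyen's characterization of the laws that permit adaptation \cite{DN}. These papers assume i.i.d.\ rewards. Their lower bounds hide part of the mean in a rare large reward, an idea that goes back to Bahadur and Savage \cite{BS}. We use it too.

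For dependent rewards, logarithmic regret against the best fixed arm is known for finite Markov chains \cite{TL}, and logarithmic pseudo-regret is known for bounded processes that mix fast enough \cite{GK,ZBC}. Hira et al.\ \cite{HBAV} treat Markovian bandits with hidden states and bounded rewards. Fan and Glynn \cite{FG} show that serial dependence can make optimized algorithms inconsistent. To our knowledge, no earlier work determines the optimal regret under marginal tail assumptions alone.

The closest results in probability are those of Lesigne and Voln\'y \cite{LV} and Fan, Grama and Liu \cite{FGL}. With marginal tails of exponent $\theta$, an average of $m$ martingale differences deviates by a constant with probability at most $\exp(-cm^{\theta/(\theta+2)})$. Long spells of large noise show that this power is sharp, and our hard instances also use such spells. Applied directly, these inequalities call for $\log^{1+2/\theta}n$ samples per arm, which is more than is needed.

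Our main algorithm follows the pattern of estimating, testing and falling back used in \cite{LS,DM}. Sampling at random times within a block is standard in adversarial bandits \cite{AK}.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:lower} states the lower bounds and Section~\ref{sec:upper} the matching algorithms. The proofs are in the appendices.

\section{Model and Preliminaries}\label{sec:model}

\subsection{Preliminaries}

We use the following classes of distributions on $\R$. The classes $\SG$, $\SE$ and $\G$ are those of \cite{ANKJ}.
\begin{itemize}
\item $\SG(\sigma)$ consists of the laws with $\E e^{s(X-\E X)}\le e^{\sigma^2s^2/2}$ for all $s$. Its union over $\sigma$ is $\SG$.
\item $\SE(v,\alpha)$ consists of the laws with $\E e^{s(X-\E X)}\le e^{v^2s^2/2}$ for $|s|<1/\alpha$. Its union over $v,\alpha$ is $\SE$.
\item $\G_p$ consists of the laws with $\E|X|^p<\infty$, and $\G=\bigcup_{p>1}\G_p$.
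\item For $\theta,\sigma>0$, the class $\W(\theta,\sigma)$ consists of the laws for which some $c>0$ satisfies
\begin{equation}\label{eq:tail}
\Prob\bigl(|X|>c+\sigma x^{1/\theta}\bigr)\le c\,e^{-x}\qquad\text{for all }x\ge0 .
\end{equation}
The constant $c$ may depend on the law. The union over $\sigma$ is $\W(\theta)$.
\end{itemize}
Chernoff's bound gives $\SG(\sigma)\subset\W(2,\sqrt2\sigma)$ and $\SE(v,\alpha)\subset\W(1,\alpha)$. The usual tail characterizations give $\SG=\W(2)$ and $\SE=\W(1)$.

\subsection{Problem formulation}

An \emph{instance} $\nu$ is the law of a strictly stationary sequence $X_1,X_2,\dots$ in $\R^k$, which we call the reward \emph{table}. In round $t$, an algorithm $\pi$ chooses an arm $A_t$ and observes $X_t(A_t)$. It may use its earlier observations and a random seed independent of the table.

Let $\nu_i$ be the law of $X_1(i)$ and $\mu_i$ its mean. Put $\mu^*=\max_i\mu_i$, $\Delta_i=\mu^*-\mu_i$ and $\mathcal O=\{i:\Delta_i=0\}$. With $T_i(n)$ the number of pulls of arm $i$ in the first $n$ rounds, the regret is
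\[
R_n(\pi,\nu)=\sum_{i=1}^k\Delta_i\,\E_\nu T_i(n).
\]
An algorithm is \emph{consistent} over a set of instances if $R_n(\pi,\nu)=o(n^\rho)$ for every $\rho>0$ and every $\nu$ in the set.

\begin{definition}
An instance has \emph{martingale noise} if $\E[X_t\mid X_1,\dots,X_{t-1}]=\mu$ for all $t$. It has \emph{short memory} if its variances are finite and $\sum_{h\ge0}|\mathrm{Cov}(X_1(i),X_{1+h}(i))|<\infty$ for every $i$.
\end{definition}

Martingale noise with finite variance has short memory. Under martingale noise, $R_n=n\mu^*-\E\sum_{t\le n}X_t(A_t)$, so $R_n$ is also the regret against the best policy that knows $\nu$. Under short memory, $R_n$ is the pseudo-regret used in \cite{ZBC}.

We call an instance \emph{hidden Markov} if it is driven by a stationary, irreducible, aperiodic Markov chain $(Z_t)$ on a countable set. This means that, given the chain, the $X_t$ are independent and the law of $X_t$ depends only on $Z_t$.

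The learner knows a set $\Theta\subset\R^k$ containing $\mu$. We assume that $\Theta$ is a finite union of closed convex polyhedra. The ordinary bandit has $\Theta=\R^k$. Subspaces give linear bandits and combinatorial bandits with additive means and bandit feedback. Lipschitz, unimodal and sparse structures are also covered. We write $\Mart(\M)$ and $\Short(\M)$ for the instances of the two kinds with $\mu\in\Theta$ and all $\nu_i\in\M$.

The \emph{confusing} mean vectors are
\[
\Conf(\mu)=\bigl\{\lambda\in\Theta:\ \lambda_i=\mu_i\text{ for all }i\in\mathcal O,\ \ \max_i\lambda_i>\mu^*\bigr\}.
\]
Our bounds involve the constant
\begin{equation}\label{eq:C}
C(\mu)=\inf\Bigl\{\sum_{i\notin\mathcal O}\eta_i\Delta_i:\ \eta\ge0,\ \ \sum_{i\notin\mathcal O}\eta_i|\lambda_i-\mu_i|\ge1\ \text{ for all }\lambda\in\Conf(\mu)\Bigr\}.
\end{equation}
It is positive exactly when $\Conf(\mu)$ is nonempty. The choice $\eta_i=1/\Delta_i$ is always feasible. When $\Theta=\R^k$, raising one coordinate at a time shows that this choice is optimal, so $C(\mu)=k-|\mathcal O|$.

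Finally, for $\D\in\{\Mart,\Short\}$ and given $\theta,\sigma$, define
\[
\Lambda_\D(n)=\kappa_\D\,\sigma\,\frac{\theta}{\theta+1}\,(\log n)^{1+1/\theta},
\qquad \kappa_\Mart=(\theta+1)^{-1/\theta},\qquad \kappa_\Short=1 .
\]

\section{Impossibility of near-logarithmic regret without independence}\label{sec:lower}

We begin with light tails.

\begin{theorem}\label{thm:lower}
Let $\D\in\{\Mart,\Short\}$, and let $\pi$ be consistent over $\D(\W(\theta,\sigma))$. Then every instance $\nu$ in this class satisfies
\[
\liminf_{n\to\infty}\frac{R_n(\pi,\nu)}{\Lambda_\D(n)}\ge C(\mu).
\]
If $\nu$ is i.i.d., it suffices that $\pi$ be consistent over the hidden Markov instances in the class.
\end{theorem}

The bound applies on every instance, including i.i.d.\ Gaussian and deterministic ones. An algorithm pays for the possibility of dependence even when none is present.

The proof is in Appendix~\ref{app:lower}. Here is the idea for martingale noise. Suppose arm $i$ appears to be worse than the best arm by $\Delta$. It may instead be the best arm, passing through a long spell in which a part $\Delta$ of its mean is paid in rare spikes of height $L$. Such a spell does not change the conditional mean. The marginal tail allows it to have probability about $e^{-(L/\sigma)^\theta}$, however long it lasts. Within the spell, $m$ pulls miss every spike with probability about $e^{-m\Delta/L}$. Consistency requires the product of these probabilities to be at most $n^{-1+o(1)}$. So, to first order,
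\[
m\Delta\ \ge\ \max_{L}\ L\bigl(\log n-(L/\sigma)^\theta\bigr)=\Lambda_\Mart(n).
\]
Short memory also allows the arm to look bad outright for $s$ rounds, with probability about $1/s$. Evidence gathered before round $s$ is then useless. Applying the argument at every time scale gives the larger function $\Lambda_\Short$.

With heavy tails, the same construction rules out consistency.

\begin{theorem}\label{thm:lowerG}
Let $p>1$ and $\rho\in(0,1)$. Suppose $R_n(\pi,\nu)=O(n^\rho)$ for some $\nu\in\Mart(\G_p)$ with $C(\mu)>0$. Then there are an instance $\nu'\in\Mart(\G_p)$ and $c>0$ such that, for all large $n$,
\[
R_n(\pi,\nu')\ge c\,\frac{n^{1-\rho(p-1)}}{\log^2 n}.
\]
If $\nu$ is i.i.d., then $\nu'$ can be taken hidden Markov.
\end{theorem}

The instance $\nu'$ does not depend on the horizon. Provided $C(\mu)>0$ for some $\mu\in\Theta$, a guarantee of $O(n^\rho)$ on every instance of $\Mart(\G_p)$ therefore requires $\rho\ge1/p$, even with instance-dependent constants. Letting $p\downarrow1$ shows that no $\rho<1$ works on all of $\Mart(\G)$.

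\section{Statistically robust algorithms}\label{sec:upper}

We give one algorithm for each lower bound. Both work in epochs, keep a \emph{leader} that is fixed during each epoch, and explore at random times. Conditionally on the table, their samples are independent draws from a fixed list of numbers, whatever the dependence in the table.

\subsection{An algorithm for light-tailed instances}

To \emph{sample $(m_1,\dots,m_k)$} in a window of rounds, draw $m_i$ independent uniform rounds of the window for each arm $i$, and pull arm $i$ in those rounds. If any two draws coincide, there is a \emph{collision} and the sampling is abandoned. In all other rounds the leader is pulled.

\begin{algorithm}[ht]
\caption{Test-and-Audit}\label{alg:TA}
\textbf{Input:} the set $\Theta$, and a nondecreasing budget $f_r\ge1$ that grows at most polynomially in $r$.

The first leader is arm $1$. Epoch $r=1,2,\dots$ consists of three windows of $\lceil e^r\rceil$ rounds each. Let $a$ be its leader, $f=f_r$ and $\eps=f^{-1/10}$.
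\begin{enumerate}
\item \textbf{Pilot.} In the first window, sample each arm $\lceil\eps f\rceil$ times. Let $y\in\R^k$ be the sample means.
\item \textbf{Plan.} Choose an integer vector $m\in[\eps f,\eps^{-2}f]^k$ that minimizes $\sum_im_i(y_a-y_i)$ subject to
\begin{equation}\label{eq:plan}
\sum_im_i|\lambda_i-y_i|\ge f\qquad\text{for all }\lambda\in\Theta\text{ with }\max_i\lambda_i\ge\lambda_a+\eps .
\end{equation}
If the pilot collided or no such $m$ exists, go to the audit.
\item \textbf{Test.} In the second window, sample $m$. The leader \emph{passes} if there is no collision, every sampled reward has absolute value at most $1/\eps$, and the sample mean of each arm $i$ is within $2\eps^3$ of $y_i$. A leader that passes is kept.
\item \textbf{Audit.} If the leader has not passed, sample each arm $\lceil r^2f^4\rceil$ times in the third window. The arm with the largest sample mean leads the next epoch. After a collision, keep the leader.
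\end{enumerate}
Ties are broken lexicographically.
\end{algorithm}

When $\Theta=\R^k$, condition \eqref{eq:plan} says that $\min(m_a,m_i)(y_a-y_i+\eps)\ge f$ for each $i\ne a$. Thus about $f_r$ units of regret are spent on each suboptimal arm in epoch $r$.

\begin{theorem}\label{thm:upper}
Let $\D\in\{\Mart,\Short\}$, and suppose that
\begin{equation}\label{eq:budget}
f_r\ge\Bigl(1+\frac1{\log r}\Bigr)\kappa_\D\,\sigma\,r^{1/\theta}\qquad\text{for all large }r.
\end{equation}
Then on every $\nu\in\D(\W(\theta,\sigma))$, Test-and-Audit satisfies
\[
R_n\le\bigl(C(\mu)+o(1)\bigr)\sum_{r\le\log n}f_r .
\]
With equality in \eqref{eq:budget}, $R_n/\Lambda_\D(n)\to C(\mu)$ on every instance of the class.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. It rests on the difference between large rewards that are seen and those that are not. A large reward that is seen triggers an audit. Audits are expensive, but so rare that they add nothing to the leading term. A suboptimal leader can therefore survive essentially only when the missing mean sits in rewards that were never sampled. This is the event used in the lower bound.

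The algorithm uses $\theta$ and $\sigma$ only through its budget. This yields the barrier for an unknown scale.

\begin{corollary}\label{cor:robust}
Let $\theta>0$. If $\pi$ is consistent over $\Mart(\W(\theta))$, then $R_n(\pi,\nu)/(\log n)^{1+1/\theta}\to\infty$ for every instance of that class with $C(\mu)>0$. Conversely, for every nondecreasing $g\ge1$ tending to infinity, one algorithm has regret $O\bigl(g(n)(\log n)^{1+1/\theta}\bigr)$ on every instance of the larger class $\Short(\W(\theta))$.
\end{corollary}

\begin{proof}
For the first claim, let $\sigma\to\infty$ in Theorem~\ref{thm:lower}. For the second, $f_r=r^{1/\theta}\min\{r,g(\lfloor e^r\rfloor)\}$ satisfies \eqref{eq:budget} for every $\sigma$.
\end{proof}

We draw three consequences from these results.
\begin{itemize}
\item The optimal regret per suboptimal arm of an ordinary bandit is as follows.
\begin{center}
\begin{tabular}{lll}
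\toprule
Marginals & Martingale noise & Short memory\\
\midrule
$\W(2,\sqrt2\sigma)\supset\SG(\sigma)$ & $(2/3)^{3/2}\,\sigma\log^{3/2}n$ & $(2\sqrt2/3)\,\sigma\log^{3/2}n$\\
$\W(1,\alpha)\supset\SE(v,\alpha)$ & $(\alpha/4)\log^2n$ & $(\alpha/2)\log^2n$\\
\bottomrule
\end{tabular}
\end{center}
The first row is also exact for $\SG(\sigma)$ itself, on instances whose marginals have subGaussian parameter strictly below $\sigma$ (Appendix~\ref{app:SG}).

\item The R-UCB algorithm of \cite{ANKJ} with scaling function $g$ has regret $O(g(n)\log n)$ on light-tailed i.i.d.\ instances. By Corollary~\ref{cor:robust}, it is inconsistent over $\Mart(\SG)$ if $g(n)=O(\sqrt{\log n})$, and over $\Mart(\SE)$ if $g(n)=O(\log n)$.

\item For linear bandits, $C(\mu)$ is a classical invariant. Let $\Theta$ be a subspace. Equip $V=\{d\in\Theta:d_i=0\text{ on }\mathcal O\}$ with the norm $\|d\|=\max_{i\notin\mathcal O}|d_i|/\Delta_i$. By scaling and symmetry, \eqref{eq:C} asks for the smallest $\sum_ic_i$, with $c_i\ge0$, such that
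\[
\|d\|\le\sum_{i\notin\mathcal O}c_i\,|d_i|/\Delta_i\qquad\text{for all }d\in V.
\]
The functionals $d\mapsto\pm d_i/\Delta_i$ form a norming set. By Pietsch's domination theorem \cite[Theorem~2.12]{DJT}, this minimum is the $1$-summing norm $\pi_1(\mathrm{id}_V)$. The standard bounds $\sqrt{\dim V}=\pi_2(\mathrm{id}_V)\le\pi_1(\mathrm{id}_V)\le\dim V$ \cite{DJT} give
\[
\sqrt{\dim V}\le C(\mu)\le\dim V,
\]
regardless of the gaps and the number of arms.
\end{itemize}

\subsection{An algorithm for arbitrary instances}

Algorithm~\ref{alg:G} handles $\Mart(\G)$. It doubles its sample size until the observed variability is small enough. It uses no moment information.

\begin{algorithm}[ht]
\caption{Double-until-Stable}\label{alg:G}
\textbf{Input:} an exploration exponent $\rho\in(0,1)$.

The first leader is arm $1$. Epoch $r$ consists of $r$ windows of $2^r$ rounds each. Put $g=2^{\lceil\rho r\rceil}$ and $L=g/r^3$. For $m=g,2g,4g,\dots,2^r$, run the following stage in the next unused window.
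\begin{enumerate}
\item Split the window into $m$ equal blocks. In each block, independently, pull a uniformly random arm at a uniformly random round. Clip the $m$ rewards to $[-L,L]$.
\item If the squares of the clipped rewards sum to at most $m^2/r^3$, \emph{stop} exploring in this epoch. The arm with the largest sum of clipped rewards in this stage leads the next epoch.
\end{enumerate}
If no stage stops, keep the leader. In all other rounds, pull the leader.
\end{algorithm}

\begin{theorem}\label{thm:upperG}
For every $p>1$ and every $\nu\in\Mart(\G_p)$, Double-until-Stable satisfies
\[
R_n=O\Bigl(\bigl(n^\rho+n^{1-\rho(p-1)}\bigr)(\log n)^{K}\Bigr),
\]
where $K$ depends only on $p$.
\end{theorem}

This matches Theorem~\ref{thm:lowerG} for all $p$ simultaneously, up to logarithmic factors. Taking $\rho=1/p$ shows that the optimal exponent over $\Mart(\G_p)$ is $1/p$. The proof is in Appendix~\ref{app:G}.

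\section{Concluding remarks}

The near-logarithmic regret of robust algorithms depends on tail bounds that hold conditionally on the past. When only the marginal tails are controlled, the optimal regret is set by the size of a reward that can stay unseen for $n$ rounds. We have computed it exactly for light tails, and up to logarithmic factors for heavy tails.

Our results are asymptotic. We have not tuned the algorithms for moderate horizons or tested them numerically. The hard instances mix slowly, and it would be useful to know how the constant changes under a prescribed polynomial mixing rate. We have also left open the exact constants for rested arms and for Markov decision processes, where the learner's actions move the hidden state.

\appendix

\section{Proofs of Theorems \ref{thm:lower} and \ref{thm:lowerG}: Regret lower bounds}\label{app:lower}

If $\Conf(\mu)$ is empty there is nothing to prove. Otherwise fix $\lambda\in\Conf(\mu)$, and put
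\[
d=\lambda-\mu,\qquad I(n)=\sum_i|d_i|\,\E_\nu T_i(n).
\]
In both theorems, $R_n(\pi,\nu)=o(n)$.

\subsection{The alternative instance}

The construction uses integers $0\le s_j<n_j$, heights $L_j$ and weights $w_j>0$, indexed by $j\ge j_0$. We require $n_j\to\infty$, $L_j\to\infty$ and $\sum_jw_jn_j<\infty$. Take $j_0$ so large that $L_j>\|d\|_\infty$ for all $j\ge j_0$ and $2\sum_jw_j<1$.

The new table is a concatenation of i.i.d.\ cycles. Each cycle uses its own independent copy $Y$ of the table under $\nu$.
\begin{itemize}
\item With probability $1-2\sum_jw_j$, the cycle lasts one round and pays $Y_1+d$.
\item For each $j$ and each sign $\zeta\in\{-1,1\}$, with probability $w_j$ the cycle has type $(j,\zeta)$ and lasts $2n_j$ rounds. Its first $2s_j$ rounds are \emph{biased}, and pay $Y_t+d+\zeta d$. In each later round, independently for each arm $i$, it pays the \emph{spike} $\mu_i+\mathrm{sgn}(d_i)L_j$ with probability $|d_i|/L_j$, and pays $Y_t(i)$ otherwise.
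\end{itemize}
Let $Z_t$ record the type of the current cycle and the position within it. This Markov chain is irreducible and aperiodic. It is positive recurrent because the mean cycle length $\bar m\ge1$ is finite. Each position of type $(j,\zeta)$ has stationary probability $w_j/\bar m$. Start the chain in stationarity, and call the resulting instance $\nu'$. It is hidden Markov if $\nu$ is i.i.d.

\begin{lemma}\label{lem:member}
The instance $\nu'$ has mean vector $\lambda$, and the following hold.
\begin{enumerate}
\item[(i)] If $\nu$ has martingale noise and all $s_j=0$, then $\nu'$ has martingale noise.
\item[(ii)] If $\nu$ has short memory and $\sum_jw_js_j^2<\infty$, then $\nu'$ has short memory.
\item[(iii)] If $\nu_i\in\W(\theta,\sigma)$, and for some $y>0$ we have $L_j=\sigma(yj)^{1/\theta}$ and $w_jn_j=O(e^{-yj})$, then $\nu_i'\in\W(\theta,\sigma)$.
\item[(iv)] If $\nu_i\in\G_p$ and $\sum_jw_jn_jL_j^{p-1}<\infty$, then $\nu'_i\in\G_p$.
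\end{enumerate}
\end{lemma}

\begin{proof}
Given the chain $Z$, the mean is $\lambda+\zeta d$ in biased rounds and $\lambda$ in all other rounds. The two signs are equally likely, so the overall mean is $\lambda$.

(i) Condition on the whole chain, on the earlier entries of the copies $Y$, and on the earlier spike indicators. The current entry of $Y$ still has mean $\mu$, so the current reward has mean $\lambda$. Now apply the tower property.

(ii) Fix an arm $i$ and a lag $h\ge1$. Given $Z$, rewards in different cycles are independent. Within a cycle, their covariance is the lag-$h$ covariance under $\nu$ times a factor in $[0,1]$. These terms are absolutely summable in $h$. The signs of different cycles are independent and uniform given the indices $j$. So the covariance of the two conditional means is $d_i^2$ times the probability that both rounds are biased rounds of the same cycle. Its sum over $h$ is at most $d_i^2\sum_j2w_j(2s_j)^2$.

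(iii) and (iv) A reward that is not a spike is within $2|d_i|$ of the underlying entry of $Y$, which has law $\nu_i$. The probability that a given round pays a spike of index $j$ is at most $4w_jn_j|d_i|/L_j$. This gives (iv). In (iii), a spike can exceed $|\mu_i|+\sigma x^{1/\theta}$ in absolute value only if $yj>x$. Such spikes have total probability $O(e^{-x})$, which gives \eqref{eq:tail}.
\end{proof}

\begin{lemma}\label{lem:change}
Let $q_j=w_js_j$ if $s_j\ge1$, and $q_j=w_jn_j$ if $s_j=0$. There is $c>0$ such that, as $j\to\infty$,
\[
R_{n_j}(\pi,\nu')\ge c\,n_jq_j\exp\Bigl(-(1+o(1))\,\frac{I(n_j)-I(s_j)}{L_j}\Bigr).
\]
\end{lemma}

\begin{proof}
Consider the event that $Z_1$ has type $(j,-1)$ and position at most $s_j$, or position at most $n_j$ when $s_j=0$. Its probability is $q_j/\bar m$. Condition on any such value of $Z_1$. Rounds $1,\dots,n_j$ then lie in one cycle, and rounds $1,\dots,s_j$ are biased. Since $\nu$ is stationary, the first $n_j$ rounds form a table with law $\nu$ in which some entries have been replaced by spikes. The replacements are independent, have probability at most $|d_i|/L_j$ on arm $i$, and do not occur in the first $s_j$ rounds.

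Run $\pi$ with the same seed on the tables before and after replacement. The two runs agree if no entry pulled in the first run is replaced. Given the first table and the seed, this has probability at least $e^{-W}$, where
\[
W=\sum_i\bigl(T_i(n_j)-T_i(s_j)\bigr)\log\frac1{1-|d_i|/L_j}.
\]
Since $L_j\to\infty$, we have $\E_\nu W=(1+o(1))(I(n_j)-I(s_j))/L_j$.

Let $E$ be the event that arms of $\mathcal O$ are pulled in at least half of the first $n_j$ rounds. Sublinear regret gives $\Prob_\nu(E)\to1$. Under $\nu'$, every arm of $\mathcal O$ has gap $\gamma=\max_i\lambda_i-\mu^*>0$. By Jensen's inequality conditionally on $E$,
\[
R_{n_j}(\pi,\nu')\ge\frac{\gamma n_jq_j}{2\bar m}\,\E_\nu\bigl[\mathbf 1_Ee^{-W}\bigr]
\ge\frac{\gamma n_jq_j}{2\bar m}\,\Prob_\nu(E)\exp\Bigl(-\frac{\E_\nu W}{\Prob_\nu(E)}\Bigr).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

We first show that
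\begin{equation}\label{eq:I}
\liminf_{n\to\infty}I(n)/\Lambda_\D(n)\ge1 .
\end{equation}

\textbf{Case 1: martingale noise.} Put $y=1/(\theta+1)$ and take
\[
s_j=0,\qquad n_j=\lceil e^j\rceil,\qquad w_j=e^{-yj}/n_j,\qquad L_j=\sigma(yj)^{1/\theta}.
\]
By Lemma~\ref{lem:member}, $\nu'\in\Mart(\W(\theta,\sigma))$. Consistency gives $R_{n_j}(\pi,\nu')\le e^{o(j)}$. Since $n_jq_j\ge e^{(1-y)j}$, Lemma~\ref{lem:change} yields
\[
I(n_j)\ge(1-o(1))\,\sigma y^{1/\theta}(1-y)\,j^{1+1/\theta}=(1-o(1))\Lambda_\Mart(n_j).
\]
As $I$ is nondecreasing and $\Lambda_\Mart(n_{j+1})/\Lambda_\Mart(n_j)\to1$, this proves \eqref{eq:I}.

\textbf{Case 2: short memory.} Fix an integer $l\ge2$ and take
\[
s_j=\lceil e^{lj}\rceil,\qquad n_j=\lceil e^{(l+1)j}\rceil,\qquad w_j=(js_j)^{-2},\qquad L_j=\sigma((l-1)j)^{1/\theta}.
\]
Then $\sum_jw_js_j^2<\infty$ and $w_jn_j=O(e^{-(l-1)j})$. So $\nu'\in\Short(\W(\theta,\sigma))$ by Lemma~\ref{lem:member}. Here $n_jq_j=e^{j+o(j)}$, and consistency together with Lemma~\ref{lem:change} gives
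\[
I(\lceil e^{(l+1)j}\rceil)-I(\lceil e^{lj}\rceil)\ge(1-o(1))\,\sigma(l-1)^{1/\theta}j^{1+1/\theta}.
\]
Each $l$ uses its own alternative instance, but all these inequalities concern the same function $I$. Sum them over $l=2,\dots,J-1$ for a fixed $J$. By monotonicity of $I$,
\[
\liminf_{n\to\infty}\frac{I(n)}{(\log n)^{1+1/\theta}}\ge\frac{\sigma}{J^{1+1/\theta}}\sum_{l=1}^{J-2}l^{1/\theta}.
\]
The right side tends to $\sigma\theta/(\theta+1)$ as $J\to\infty$, which proves \eqref{eq:I}.

\textbf{Conclusion.} We may assume that $\liminf R_n/\Lambda_\D(n)$ is finite. Choose a subsequence that attains it and along which $\E_\nu T_i(n)/\Lambda_\D(n)$ converges to some $\eta_i$ for each $i\notin\mathcal O$. Inequality \eqref{eq:I} holds for every $\lambda\in\Conf(\mu)$, so $\eta$ is feasible in \eqref{eq:C}. The lower limit equals $\sum_i\eta_i\Delta_i\ge C(\mu)$. Consistency was used only on $\nu$ and on the instances $\nu'$, which proves the last assertion. \qed

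\subsection{Proof of Theorem \ref{thm:lowerG}}

Take $s_j=0$, $n_j=\lceil e^j\rceil$, $L_j=e^{\rho j}$ and $w_jn_j=j^{-2}L_j^{1-p}$. By Lemma~\ref{lem:member}, $\nu'\in\Mart(\G_p)$. Since $d$ vanishes on $\mathcal O$, we have $I(n_j)=O(R_{n_j}(\pi,\nu))=O(L_j)$. The exponential in Lemma~\ref{lem:change} is therefore bounded away from zero, and
\[
R_{n_j}(\pi,\nu')\ge c'j^{-2}e^{(1-\rho(p-1))j}
\]
for some $c'>0$ and all large $j$. Monotonicity of the regret extends the bound to all large $n$. \qed

\subsection{The class $\SG(\sigma)$}\label{app:SG}

Suppose all $\nu_i\in\SG(\sigma')$ with $\sigma'<\sigma$, and $\pi$ is only assumed consistent over $\D(\SG(\sigma))$. Fix $\sigma''\in(\sigma',\sigma)$. Run the construction for $\W(2,\sqrt2\sigma'')$, and multiply all $w_j$ by a small constant. This does not affect the asymptotics.

The marginal $\nu_i'$ is then $(1-w)F+wG$. Here $F$ is a translate of $\nu_i$, $G\in\W(2,\sqrt2\sigma'')$ is a fixed law, both have mean $\lambda_i$, and $w$ is as small as we wish. Write $M_G$ for the centred moment generating function of $G$. That of $\nu_i'$ is at most $e^{\sigma'^2s^2/2}+w(M_G(s)-1)$. The ratio
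\[
\frac{M_G(s)-1}{e^{\sigma^2s^2/2}-e^{\sigma'^2s^2/2}}
\]
has a finite limit at $s=0$. It tends to zero as $|s|\to\infty$, because $\log M_G(s)\le\sigma''^2s^2/2+O(|s|)$. So it is bounded, and $\nu_i'\in\SG(\sigma)$ for small $w$. Letting $\sigma''\uparrow\sigma$ gives the lower bound of Theorem~\ref{thm:lower} for $\W(2,\sqrt2\sigma)$.

\section{Proof of Theorem \ref{thm:upper}: Regret upper bound for Test-and-Audit}\label{app:upper}

Fix the instance. We may assume that it has a suboptimal arm, and we let $\Delta$ be the smallest positive gap. The constants $c,K>0$ may depend on the instance, the budget and $\Theta$, and may change from line to line. All statements are for large $r$, with $f=f_r$ and $\eps=f^{-1/10}$.

A sequence is \emph{negligible} if it decays faster than every power of $r$. Both $f$ and $1/\eps$ lie between two positive powers of $r$. Note that $\eps f=\eps^{-9}$.

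It is convenient to make all random draws whether or not they are used. For the test, draw $\lfloor\eps^{-2}f\rfloor$ rounds per arm and use the first $m_i$. Samples and sample means are then defined from the table even after a collision. There are polynomially many draws in windows of at least $e^r$ rounds, so collisions have negligible probability.

\subsection{Windows}

Choose $c_0$ such that \eqref{eq:tail} holds for all arms with $c=c_0$, and put $L(x)=c_0+\sigma x^{1/\theta}$. Then
\begin{equation}\label{eq:tailmean}
\E\bigl[|X_1(i)|;\ |X_1(i)|>L(x)\bigr]\le\sum_{j\ge0}L(x+j+1)\,c_0e^{-x-j}\le K(1+x)^{1/\theta}e^{-x}.
\end{equation}
We say that a window of epoch $r$ is
\begin{itemize}
\item \emph{centred} if, for every $i$, the average of $X_t(i)$ over the window is within $\eps^3$ of $\mu_i$;
\item \emph{$L$-tame} if, for every $i$, the average of $|X_t(i)|\mathbf 1\{|X_t(i)|>L\}$ over the window is at most $\eps^3$.
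\end{itemize}
Both properties depend only on the table. The audit of epoch $r$ \emph{errs} if a suboptimal arm attains the largest audit sample mean.

\begin{lemma}\label{lem:windows}
A window of epoch $r$ fails to be $L(x)$-tame with probability at most $K\eps^{-3}(1+x)^{1/\theta}e^{-x}$. The probability that it is not centred, and the probability that the audit errs, are each at most
\[
Kf^{3/5}e^{-r}\ \text{ under short memory},\qquad Ke^{-cr^2}\ \text{ under martingale noise}.
\]
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:tailmean} and Markov's inequality. Under short memory, a window average has variance at most $Ke^{-r}$. Chebyshev's inequality bounds the probability of an uncentred window by $K\eps^{-6}e^{-r}=Kf^{3/5}e^{-r}$.

Under martingale noise, write $\xi_t=X_t(i)-\mu_i=\xi_t'+\xi_t''$, where $\xi_t'$ is $\xi_t\mathbf 1\{|\xi_t|\le f^2\}$ minus its conditional expectation given the past. Since $f^2\ge cr^{2/\theta}$, \eqref{eq:tailmean} gives $\E|\xi_t''|\le Ke^{-cr^2}$. By Markov's inequality, the average of $\xi_t''$ exceeds $\eps^3/2$ in absolute value with probability at most $Ke^{-cr^2}$. By Azuma's inequality, the average of $\xi_t'$ does so with probability at most $2\exp(-ce^r\eps^6/f^4)$, which is smaller.

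For the audit, all entries of its window lie in $[-f^2,f^2]$ except with probability $Ke^{-cr^2}$. Given such a table, Hoeffding's inequality puts every audit sample mean within $\Delta/4$ of its window average, except with probability $2ke^{-r^2\Delta^2/32}$. If the window is also centred, the audit does not err, because $\eps^3<\Delta/4$.
\end{proof}

\subsection{Epochs with an optimal leader}

Call an epoch \emph{typical} if the following hold:
\begin{itemize}
\item there is no collision among the pilot draws or among the test draws;
\item all entries drawn for the pilot and the test have absolute value at most $1/\eps$;
\item for each arm $i$, the pilot mean, and the test mean for every sample size in $[\eps f,\eps^{-2}f]$, are within $\eps^3$ of $\mu_i$.
\end{itemize}

\begin{lemma}\label{lem:typical}
The probability that epoch $r$ is not typical is negligible.
\end{lemma}

\begin{proof}
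Each entry drawn for arm $i$ has law $\nu_i$. So the second condition fails with negligible probability by \eqref{eq:tail}, and it suffices to check the third for the table clipped to $[-1/\eps,1/\eps]$.

Outside an event of negligible probability, each window average is within $\eps^3/3$ of $\mu_i$ by Chebyshev's inequality. Outside another such event, clipping changes it by at most $\eps^3/3$, by \eqref{eq:tailmean} and Markov's inequality. Given the table, the mean of at least $\eps^{-9}$ clipped draws differs from the clipped window average by more than $\eps^3/3$ with probability at most $2e^{-1/(18\eps)}$, by Hoeffding's inequality. A union bound over polynomially many sample sizes completes the proof.
\end{proof}

\begin{lemma}\label{lem:plan}
Uniformly over $a\in\mathcal O$ and $\|y-\mu\|_\infty\le\eps^3$, a plan exists for large $r$, and the chosen plan satisfies $\sum_im_i\Delta_i\le(C(\mu)+o(1))f$.
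\end{lemma}

\begin{proof}
Fix $\eta$ feasible in \eqref{eq:C} and $\beta>0$. Consider
\[
m_i=\lfloor\eps^{-2}f\rfloor\quad(i\in\mathcal O),\qquad m_i=\bigl\lceil((1+\beta)\eta_i+\beta)f\bigr\rceil\quad(i\notin\mathcal O).
\]
This vector lies in the allowed range for large $r$. To check \eqref{eq:plan}, let $\lambda\in\Theta$ satisfy $\max_i\lambda_i\ge\lambda_a+\eps$. If $|\lambda_i-\mu_i|\ge2\eps^2$ for some $i\in\mathcal O$, then $m_i|\lambda_i-y_i|\ge f$ and we are done.

Otherwise, let $P$ be one of the polyhedra of $\Theta$ that contains $\lambda$, and let $S=\{z:z_i=\mu_i\text{ on }\mathcal O\}$. There are finitely many polyhedra, and their projections onto the coordinates in $\mathcal O$ are closed. Hence $P$ meets $S$ once $\eps$ is small. Hoffman's bound \cite{Hof} states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining constraints. So there is $\lambda'\in P\cap S$ with $\|\lambda'-\lambda\|_\infty\le K\eps^2$. Then $\max_i\lambda_i'\ge\mu^*+\eps-K\eps^2>\mu^*$, so $\lambda'\in\Conf(\mu)$. For large $r$ it follows that
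\[
\sum_im_i|\lambda_i-y_i|\ge(1+\beta)f\sum_{i\notin\mathcal O}\eta_i\bigl(|\lambda_i'-\mu_i|-K\eps^2\bigr)\ge f .
\]

For every vector in the allowed range, the objective $\sum_im_i(y_a-y_i)$ differs from $\sum_im_i\Delta_i$ by at most $2k\eps f$. So the chosen plan costs at most $f\sum_{i\notin\mathcal O}((1+\beta)\eta_i+\beta)\Delta_i+o(f)$. Let $\beta\downarrow0$ and take the infimum over $\eta$.
\end{proof}

\subsection{Epochs with a suboptimal leader}

Say that the leader \emph{survives} an epoch if no audit is completed in it, that is, if the leader passes or the audit collides. Define
\[
h(f,L)=\frac{(1-5kf^{-1/10})\,f}{L+2f^{1/10}} .
\]
This function is increasing in $f$ for $f\ge(5k)^{10}$.

\begin{lemma}\label{lem:survive}
There is a negligible sequence $\zeta_r$ with the following property. Condition on the table, the draws of earlier epochs, and the pilot draws of epoch $r$. If the leader is suboptimal and the test window is centred and $L$-tame, then the leader survives with probability at most $e^{-h(f,L)}+\zeta_r$.
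\end{lemma}

\begin{proof}
Audit collisions are absorbed into $\zeta_r$. Passing is impossible unless a plan $m$ exists and $\|y\|_\infty\le2/\eps$, so assume both. The leader is suboptimal and $\eps\le\Delta$, so \eqref{eq:plan} applies to $\lambda=\mu$:
\begin{equation}\label{eq:far}
\sum_im_i|\mu_i-y_i|\ge f .
\end{equation}
Let $U_i$ be the entry of arm $i$ at a uniform round of the test window. Put
\[
p_i=\Prob(|U_i|>1/\eps),\qquad V_i=(U_i-y_i)\mathbf 1\{|U_i|\le1/\eps\},
\]
where probabilities and expectations are conditional. Note that $|V_i|\le3/\eps$.

Suppose $|\E V_i|>3\eps^3$ for some $i$. Passing requires the average of $m_i\ge\eps^{-9}$ independent copies of $V_i$ to lie in $[-2\eps^3,2\eps^3]$. By Hoeffding's inequality this has probability at most $2e^{-1/(18\eps)}$, which is negligible.

Otherwise, since the window is centred and $L$-tame, every arm satisfies
\[
|\mu_i-y_i|\le\eps^3+|\E V_i|+\E\bigl[|U_i|+|y_i|;\ |U_i|>1/\eps\bigr]\le5\eps^3+p_i(L+2/\eps).
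\]
Multiply by $m_i\le\eps^{-2}f$, sum over $i$, and use \eqref{eq:far}. This gives $\sum_im_ip_i\ge h(f,L)$. Passing requires that no test sample exceed $1/\eps$ in absolute value. This has probability $\prod_i(1-p_i)^{m_i}\le e^{-h(f,L)}$.
\end{proof}

\begin{lemma}\label{lem:wrong}
Let $b_r$ be the probability that the leader of epoch $r$ is suboptimal. Then $e^rb_r=o(f_r)$.
\end{lemma}

\begin{proof}
\textbf{Case 1: short memory.} Take $L=L(r+\sqrt r)$. By Lemma~\ref{lem:windows}, the test window is $L$-tame except with probability $o(e^{-r})$. By \eqref{eq:budget} and the monotonicity of $h$,
\[
h(f_r,L)\ge\Bigl(1+\frac1{\log r}\Bigr)\bigl(1-O(r^{-c})\bigr)\ge1+\frac3{4\log r}.
\]
The next leader can be suboptimal only if the audit errs or a suboptimal leader survives. Lemmas~\ref{lem:windows} and~\ref{lem:survive} therefore give
\[
b_{r+1}\le\bigl(e^{-h(f_r,L)}+\zeta_r\bigr)b_r+Kf_r^{3/5}e^{-r}.
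\]
For $u_r=e^rb_r$ and large $r$, this implies
\[
u_{r+1}\le\Bigl(1-\frac1{2\log r}\Bigr)u_r+Kf_r^{3/5}.
\]
Since $f_r$ is nondecreasing, induction gives $u_r\le K'f_r^{3/5}\log r$ for a sufficiently large $K'\ge2K$. This is $o(f_r)$.

\textbf{Case 2: martingale noise.} Consider the epochs $u$ with $r_0\le u<r$, where $r_0=\lceil r^{3/4}\rceil$. By Lemma~\ref{lem:windows}, outside an event of probability $Kre^{-cr^{3/2}}$, all their test windows are centred and none of their audits errs. In that case, the leader of epoch $r$ is suboptimal only if a suboptimal leader survives all these epochs.

Put
\[
\kappa=\kappa_\Mart\,\frac{\theta}{\theta+1}=\max_{y>0}\ y^{1/\theta}(1-y),
\]
and fix $\tau\in(0,1)$ with $\kappa\tau^{-1/\theta}>2$. Let $x_0=\lceil\tau r\rceil$. Let $J$ be the least integer $x\ge x_0$ for which all these test windows are $L(x)$-tame. It is a function of the table, and Lemma~\ref{lem:windows} gives
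\begin{equation}\label{eq:J}
\Prob(J\ge x)\le r^Ke^{-x}\qquad(x_0<x\le2r+1).
\end{equation}

Condition on a table with centred test windows and $J=x\le2r$. By \eqref{eq:budget},
\[
f_u\ge f_u^\circ:=(1+1/\log r)\,\kappa_\Mart\,\sigma u^{1/\theta}.
\]
Put $h_u=h(f_u^\circ,L(x))$. Applying Lemma~\ref{lem:survive} in successive epochs bounds the probability that a suboptimal leader survives them all by $\prod_u(e^{-h_u}+\zeta_u)$. The $h_u$ are uniformly bounded because $x\ge\tau r$, and $\sum_{u\ge r_0}\zeta_u\to0$. So the product is at most $2e^{-H(x)}$, where $H(x)=\sum_uh_u$. Uniformly in $x_0\le x\le2r$,
\[
H(x)=\Bigl(1+\frac1{\log r}\Bigr)\bigl(1-O(r^{-c})\bigr)\,\kappa r\Bigl(\frac rx\Bigr)^{1/\theta}
\ge\Bigl(1+\frac1{2\log r}\Bigr)\kappa r\Bigl(\frac rx\Bigr)^{1/\theta}.
\]
The choice of $\tau$ gives $H(x_0)\ge2r$. Taking $y=x/r$ in the definition of $\kappa$ gives $\kappa r(r/x)^{1/\theta}\ge r-x$. Also $\kappa r(r/x)^{1/\theta}\ge\kappa2^{-1/\theta}r$. Hence $H(x)\ge r-x+cr/\log r$.

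Now sum over the values of $J$, using \eqref{eq:J} for $J>x_0$:
\[
b_r\le Kre^{-cr^{3/2}}+2e^{-2r}+r^Ke^{-2r}+\sum_{x_0<x\le2r}2r^Ke^{-x}e^{-(r-x)-cr/\log r}=o(e^{-r}).\qedhere
\]
\end{proof}

\subsection{Summing the regret}

We split the expected regret of epoch $r$ into three parts.
\begin{itemize}
\item A suboptimal leader contributes at most $Ke^rb_r=o(f_r)$, by Lemma~\ref{lem:wrong}.
\item With an optimal leader, only polynomially many pulls are suboptimal. So atypical epochs with an optimal leader contribute $o(1)$, by Lemma~\ref{lem:typical}.
\item With an optimal leader in a typical epoch, a plan exists by Lemma~\ref{lem:plan}. The test means are within $2\eps^3$ of $y$, so the leader passes and there is no audit. The pilot costs $O(\eps f_r)$ and the test costs at most $(C(\mu)+o(1))f_r$.
\end{itemize}
The epoch therefore costs at most $(C(\mu)+o(1))f_r$. If round $n$ lies in epoch $r\ge2$, then $n>3e^{r-1}>e^r$. Summing over $r\le\log n$ gives the stated bound, and in particular consistency. With equality in \eqref{eq:budget}, $\sum_{r\le\log n}f_r\sim\Lambda_\D(n)$, and Theorem~\ref{thm:lower} supplies the matching lower limit. \qed

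\section{Proof of Theorem \ref{thm:upperG}: Regret upper bound for Double-until-Stable}\label{app:G}

We may again assume that there is a suboptimal arm. Let $\Delta$ be the smallest positive gap and $M=\max_i\E|X_1(i)|$. Make the draws of every stage whether or not it is reached.

\textbf{Exploration.} A squared clipped reward has expectation at most $LM$. By Markov's inequality, the stage with $m$ blocks fails its stopping condition with probability at most
\[
\frac{mLM}{m^2/r^3}=\frac{Mg}{m}.
\]
Only then is the stage with $2m$ blocks run. So the expected number of exploratory pulls in epoch $r$ is at most $g+2Mrg$. The probability that no stage stops is at most $Mg2^{-r}$.

\textbf{Sampling error.} Fix a stage and an arm $i$, and condition on the table. Let $V_j$ be the clipped reward from block $j$ if arm $i$ is drawn there, and zero otherwise. The $V_j$ are independent, with $|V_j|\le L\le m/r^3$. Moreover, $(k/m)\sum_j\E V_j$ is the window average of the clipped entries of arm $i$. Let $v=\sum_j\E V_j^2$.

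If $v>2m^2/r^3$, stopping requires $\sum_jV_j^2\le v/2$. By the multiplicative Chernoff bound, this has probability at most $e^{-v/(8L^2)}\le e^{-r^3/4}$. If $v\le2m^2/r^3$, Bernstein's inequality gives
\[
\Prob\Bigl(\Bigl|\frac km\sum_j(V_j-\E V_j)\Bigr|>\frac\Delta4\Bigr)\le2e^{-cr^3}.
\]
In either case, the probability that the stage stops with a sampling error above $\Delta/4$ is $O(e^{-cr^3})$.

\textbf{Window error.} Let $q=\min(p,2)$. For martingale differences and $1\le q\le2$, the von Bahr--Esseen inequality \cite{vBE} states that $\E|\sum_t\xi_t|^q\le2\sum_t\E|\xi_t|^q$. So the window average of arm $i$ is within $\Delta/16$ of $\mu_i$, except with probability $O(2^{-r(q-1)})$. By Markov's inequality, clipping changes this average by more than $\Delta/16$ with probability $O(L^{1-p})$.

\textbf{Conclusion.} If none of these errors occurs, a stage that stops has estimated every mean to within $3\Delta/8$, and selects an optimal arm. There are at most $r$ stages, and $L^{1-p}\le r^{3(p-1)}2^{-\rho(p-1)r}$. The leader of epoch $r+1$ is therefore suboptimal with probability
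\[
O\Bigl(2^{(\rho-1)r}+r2^{-(q-1)r}+r^{3p-2}\,2^{-\rho(p-1)r}\Bigr).
\]
That epoch has $O(r2^r)$ rounds, and $2^{r-(q-1)r}\le1+2^{(1-\rho(p-1))r}$. Including exploration, its regret is
\[
O\Bigl(r^{3p}\bigl(2^{\rho r}+2^{(1-\rho(p-1))r}\bigr)\Bigr).
\]
Summing over $r\le\log_2n$ proves the theorem with $K=3p+1$. \qed

\end{document}
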